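\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\du}{\,\mathrm{d}}
\newcommand{\Pad}{\Phi_{ad}}
\newcommand{\Pst}{\Phi_{st}}
\newcommand{\GL}{\mathbb{E}_\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\se}{\mathsf{e}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp long-time asymptotics of optimal values and optimal phase-fields in fluid dynamic shape optimization}
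\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotics, for large time horizons $T$, of a phase-field shape and topology optimization problem for the Navier--Stokes equations. For small forces and zero boundary data in the plane, Hinze, Kahle and Simon bounded the gap between the time-dependent and the stationary optimal value by $O(T^{-1/2})$.

We prove that the gap equals $R^*/T+o(1/T)$, where $R^*$ is the least cost of the initial transient among the stationary minimizers. The optimal phase-fields approach, strongly in $H^1$, the set of minimizers that realize $R^*$. Inhomogeneous boundary data are allowed, and smallness is replaced by stability of the flows of nearly optimal designs. For full observation, $C^2$ interpolation functions and an open dense set of targets, the optimal phase-fields have an expansion $\varphi^s+\varphi^1/T+o(1/T)$. For small forces, the expansion of the values also holds for Leray--Hopf solutions in three dimensions. Explicit examples show that the rates are optimal.

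\medskip
\noindent\textbf{Keywords.} Navier--Stokes equations, topology optimization, phase-field method, long-time asymptotics, convergence rates

\noindent\textbf{MSC Codes.} 35Q93, 35Q30, 49Q10, 49K40
\end{abstract}

\section{Introduction}

We ask how far a shape that is optimal for an unsteady flow over a long time interval is from a shape that is optimal for the steady flow. The shape is encoded by a time-independent phase-field $\varphi$ on a hold-all domain $\Omega$. The problem, posed by Hinze, Kahle and Simon in \cite{HKS}, is to minimize
\[
J_T=\frac1T\int_0^T\!\!\int_\Omega \Big(\frac{1+\varphi}{2}|u-u_d|^2\chi_\omega+\beta_\varepsilon(\varphi)|u|^2\Big)\du x\du t+\gamma\GL(\varphi)
\]
subject to
\begin{equation}\label{NS}
\begin{aligned}
\partial_tu+\alpha_\varepsilon(\varphi)u-\mu\Delta u+(u\cdot\nabla)u+\nabla p&=f,\quad \operatorname{div}u=0&&\text{in }\Omega\times(0,T),\\
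u&=g&&\text{on }\partial\Omega\times(0,T),\\
u(0)&=u_0&&\text{in }\Omega.
\end{aligned}
\end{equation}
Here $u_d$ is a target velocity observed on $\omega\subset\Omega$, the functions $\alpha_\varepsilon,\beta_\varepsilon$ model the obstacle as a porous medium, and $\GL$ is the Ginzburg--Landau energy. The data $f,g$ tend to limits $f_s,g_s$, which define a stationary problem with cost $J_s$.

The main result of \cite[Theorems 6.1 and 6.5]{HKS} is the estimate
\begin{equation}\label{old}
|\min J_T-\min J_s|\le \frac{C_1}{T}+\frac{C_2}{\sqrt T},
\end{equation}
together with convergence of a subsequence of minimizers to some stationary minimizer. It requires $\Omega\subset\mathbb R^2$, $g=g_s=0$, a small force $f_s$, and exponential convergence of $f$ to $f_s$ at a prescribed rate.

\paragraph*{Contribution}
Theorem~\ref{thm:main} replaces \eqref{old} by the expansion
\[
\min J_T=\min J_s+\frac{R^*}{T}+o\Big(\frac1T\Big)
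\]
and gives a selection principle for the limiting designs. Its hypotheses are weaker than those of \cite{HKS}. Inflow and outflow are allowed, the data need not converge exponentially, and the bound on the force is replaced by a stability condition on nearly optimal designs.

Theorem~\ref{thm:designs} gives the rate $1/T$, with the first corrector, for the optimal phase-fields themselves. It needs a nondegeneracy condition, which we verify for an open dense set of targets when $\omega=\Omega$. Theorem~\ref{thm:3d} treats three dimensions and gives a constant that is uniform in $\varepsilon$ when $\beta_\varepsilon\le c\,\alpha_\varepsilon$.

\paragraph*{Literature Review}
The porous medium model goes back to Borrvall and Petersson \cite{BP}. Its phase-field version for stationary Navier--Stokes flow was analyzed by Garcke and Hecht \cite{GH}.

Convergence of time-independent optimal designs as $T\to\infty$ was proved for two-phase heat conduction by Allaire, M\"unch and Periago \cite{AMP}; see also \cite{MO}. Zamorano \cite{Zam} proved it for time-independent distributed controls of planar flows. Tr\'elat, Zhang and Zuazua \cite{TZZ} obtained the rate $T^{-1/2}$ for the optimal values of a shape problem for the heat equation, and Simon \cite{Sim} obtained a bound of the form \eqref{old} for Navier--Stokes flow. These two papers use sharp interfaces and costs that contain gradients of the state. None of \cite{TZZ,Sim,HKS} gives a rate for the designs.

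Several of our tools are classical. Selection of minimizers by the next term of an expansion is the idea behind development by $\Gamma$-convergence \cite{AB}. The second-order analysis adapts Mignot's polyhedricity argument \cite{Mig}, the Lewy--Stampacchia inequality \cite{LS}, and the perturbation theory in \cite{BS}. Generic nondegeneracy is deduced from almost everywhere second-order differentiability of a value function, as in finite-dimensional optimization; see Drusvyatskiy and Lewis \cite{DL}.

\paragraph*{Motivation}
The computations in \cite{HKS} show a gap of order $1/T$, which is attributed there to the relative size of $C_1$ and $C_2$ on the horizons tested. They also use inflow data, which \eqref{old} does not cover. It is therefore natural to ask for the true rate in a setting that allows such data. Moreover, a user of the stationary problem wants to know the error in the shape as well as in the cost. In their sharp interface setting, the authors of \cite[Section 4]{TZZ} list convergence rates for the designs as an open problem. Theorem~\ref{thm:designs} addresses the corresponding question for phase-fields.

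\paragraph*{Outline}
Section~\ref{sec:setup} describes the model and Section~\ref{sec:prelim} the assumptions. Section~\ref{sec:state} studies the flow on the half-line $t>0$ as a function of the design, and Section~\ref{sec:opt} studies the optimization problems. The main results are proved in Section~\ref{sec:long}. Section~\ref{sec:ex} shows that they are sharp.

\section{Setup and model}\label{sec:setup}

Let $\Omega$ be a bounded Lipschitz domain. It lies in $\mathbb R^2$ except in Theorem~\ref{thm:3d}. Let $\omega\subset\Omega$ be measurable and $\mu,\gamma,\varepsilon>0$. We write $\alpha,\beta$ for $\alpha_\varepsilon,\beta_\varepsilon$. The admissible designs and their weighted energy are
\[
\Pad=\{\varphi\in H^1(\Omega):|\varphi|\le1\text{ a.e.}\},\qquad
\gamma\GL(\varphi)=\int_\Omega\frac\kappa2|\nabla\varphi|^2+\kappa_0(1-\varphi^2)\du x,
\]
where $\kappa=\gamma\varepsilon/(2c_0)$, $\kappa_0=\gamma/(4c_0\varepsilon)$, and $c_0>0$ is a normalizing constant. The value $1$ marks the fluid and $-1$ the obstacle. The stationary counterpart of \eqref{NS} is
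\begin{equation}\label{sNS}
\alpha(\varphi)v-\mu\Delta v+(v\cdot\nabla)v+\nabla\pi=f_s,\quad\operatorname{div}v=0\ \text{ in }\Omega,\qquad v=g_s\ \text{ on }\partial\Omega.
\end{equation}
Let $u_\varphi$ solve \eqref{NS}, and let $v_\varphi$ be the solution of \eqref{sNS} to which it converges (see Definition~\ref{def:stable}). With
\[
\ell(\varphi,u)=\int_\Omega\frac{1+\varphi}{2}|u-u_d|^2\chi_\omega+\beta(\varphi)|u|^2\du x,
\]
the two objectives are
\[
J_T(\varphi)=\frac1T\int_0^T\ell(\varphi,u_\varphi(t))\du t+\gamma\GL(\varphi),\qquad
J_s(\varphi)=\ell(\varphi,v_\varphi)+\gamma\GL(\varphi).
\]
The long-time behavior is governed by the \emph{transient cost}
\[
R(\varphi)=\lim_{T\to\infty}\int_0^T\big(\ell(\varphi,u_\varphi(t))-\ell(\varphi,v_\varphi)\big)\du t .
\]
The following claim summarizes Theorems~\ref{thm:main} and~\ref{thm:designs}.

\begin{claim}
Let the assumptions of Section~\ref{sec:prelim} hold, and let $\varphi^T$ be any global minimizer of $J_T$.
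\begin{enumerate}
\item $T(\min J_T-\min J_s)$ converges to the minimum $R^*$ of $R$ over the minimizers of $J_s$. The $H^1$-distance from $\varphi^T$ to the set of stationary minimizers with $R=R^*$ tends to zero.
\item If $\alpha,\beta\in C^2$ and $\omega=\Omega$, then for an open dense set of targets $J_s$ has a unique minimizer $\varphi^s$, and $T(\varphi^T-\varphi^s)$ converges in $H^1(\Omega)$.
\end{enumerate}
\end{claim}

\begin{remark}
The term $T^{-1/2}$ in \eqref{old} comes from bounding $\sup_t\|u(t)\|_{L^2}$ by the norm of $f$ in $L^2(\Omega\times(0,T))$. Under the hypotheses of \cite{HKS}, the decay estimate in that paper is already enough to remove this term. The work below is needed for the exact coefficient, the selection principle, the rate for the designs and the weaker hypotheses.
\end{remark}

\section{Preliminaries and standing assumptions}\label{sec:prelim}

We use the same notation for spaces of scalar and of vector-valued functions, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Let $V$ be the space of solenoidal fields in $H^1_0(\Omega)$, with $\|z\|_V=\|\nabla z\|$, and let $H$ be its closure in $L^2(\Omega)$. The Poincar\'e and Ladyzhenskaya inequalities read
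\[
\|z\|\le c_P\|z\|_V,\qquad \|z\|_{L^4}^2\le c_L\|z\|\,\|z\|_V .
\]
The space $W=L^2(0,\infty;V)\cap H^1(0,\infty;V^*)$ embeds into $L^4(0,\infty;L^4)$ and into the continuous $H$-valued functions on $[0,\infty)$ that vanish at infinity.

For $z\in V$ put $\langle Au,z\rangle=\int_\Omega\nabla u:\nabla z\du x$ and $\langle B(u,v),z\rangle=-\int_\Omega(u\cdot\nabla)z\cdot v\du x$. Then
\begin{equation}\label{B}
\|B(u,v)\|_{V^*}\le\|u\|_{L^4}\|v\|_{L^4},\qquad
\langle B(u,z),z\rangle=0,\qquad
|\langle B(z,v),z\rangle|\le\|z\|_{L^4}^2\|\nabla v\|,
\end{equation}
where $u,v\in H^1$ are solenoidal in the last two relations. For a coefficient $a\in L^2(\Omega)$ set
\[
N_a(u)=\mu Au+au+B(u,u).
\]

\begin{assumption}\label{ass:data}
The boundary data $g_s$ and $g(t)$ are traces of solenoidal fields in $H^1(\Omega)$, denoted by the same letters. Moreover:
\begin{enumerate}
\item $f_s\in V^*$, $u_d\in L^2(\Omega)$ and $u_0-g(0)\in H$;
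\item $h:=f-f_s\in L^2(0,\infty;V^*)$ and $k:=g-g_s\in H^1(0,\infty;H^1(\Omega))$;
\item $\bar h_T=\int_0^Th\du t$ and $\bar k_T=\int_0^Tk\du t$ converge, in $V^*$ and $H^1(\Omega)$ respectively, as $T\to\infty$.
\end{enumerate}
\end{assumption}

We say that the data \emph{converge exponentially} if (ii) holds for $e^{\sigma_0t}h$ and $e^{\sigma_0t}k$ with some $\sigma_0>0$. This implies (iii), and it is the case in \cite{HKS}.

\begin{assumption}\label{ass:ab}
The functions $\alpha,\beta:[-1,1]\to[0,\infty)$ are Lipschitz, vanish at $1$ and are positive at $-1$.
\end{assumption}

We extend $\alpha,\beta$ to compactly supported Lipschitz functions on $\mathbb R$, of class $C^2$ if they are $C^2$ on $[-1,1]$. Assumptions~\ref{ass:data} and~\ref{ass:ab} are always in force.

For $\varphi\in\Pad$ and $a=\alpha(\varphi)$, the classical planar theory \cite[Chapter III]{Tem} gives a unique $u=u_\varphi$ such that $u-g\in L^2(0,T;V)\cap H^1(0,T;V^*)$ for all $T$ and
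\begin{equation}\label{weak}
u'+N_a(u)=f,\qquad u(0)=u_0.
\end{equation}
A \emph{steady state} is a field $v\in g_s+V$ with $N_a(v)=f_s$. Its linearization is
\[
Lz=\mu Az+az+B(v,z)+B(z,v).
\]

\begin{definition}\label{def:stable}
A steady state is \emph{linearly stable} if all eigenvalues of $L$ on the complexification of $V$ have positive real part. A design $\varphi$ is \emph{stable} if $u_\varphi(t)$ converges in $L^2(\Omega)$, as $t\to\infty$, to a linearly stable steady state $v_\varphi$. The set of stable designs is denoted by $\Pst$.
\end{definition}

The functional $J_s$ is defined on $\Pst$. A stable design may have other steady states besides $v_\varphi$. All $L^p$ topologies with $p<\infty$ agree on $\Pad$, and topological statements about designs refer to this topology unless $H^1$ is named. The sublevel sets of $\GL$ are compact in it.

\begin{assumption}\label{ass:stab}
There are $\delta,T_0>0$ and a compact set $\cK\subset\Pst$ that contains every $\varphi\in\Pad$ satisfying $J_T(\varphi)\le\inf_{\Pad}J_T+\delta$ for some $T\ge T_0$.
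\end{assumption}

Proposition~\ref{prop:suff} gives explicit sufficient conditions. In particular, the condition $2c_P^2c_L\|f_s\|<\mu^2$ of \cite{HKS}, with $g_s=0$, implies Assumption~\ref{ass:stab} and $\Pst=\Pad$.

\section{Solutions of the governing equations}\label{sec:state}

If $u$ solves \eqref{weak} and $v$ is a steady state, we write $w=u-v$ and $z=w-k$. Then $z$ has zero boundary values, and
\begin{equation}\label{z}
z'+Lz+B(w,w)=h-k'-Lk .
\end{equation}

\subsection{The linearized equation on the half-line}

\begin{lemma}\label{lem:lin}
Let $L$ be the linearization at a linearly stable steady state.
\begin{enumerate}
\item $L:V\to V^*$ is invertible. There is $C_0$ such that solutions of $z'+Lz=G$ on any interval $I=(s,t)$, $t\le\infty$, satisfy
\[
\|z\|_{L^\infty(I;H)}+\|z\|_{L^2(I;V)}+\|z\|_{L^4(I;L^4)}\le C_0\big(\|z(s)\|+\|G\|_{L^2(I;V^*)}\big).
\]
\item For $w_1,w_2\in L^4(0,\infty;L^4)$, the map $z\mapsto\big(z'+Lz+B(w_1,z)+B(z,w_2),\,z(0)\big)$ is an isomorphism from $W$ onto $L^2(0,\infty;V^*)\times H$.
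\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{B} and Ladyzhenskaya's inequality, $L+c$ is coercive on $V$ for large $c$. Invertibility follows from the Fredholm alternative. Moreover, $-L$ generates an analytic semigroup on $H$ and has compact resolvent. The spectrum of $L$ is discrete and lies in a sector, so its real part has a positive lower bound. Hence the semigroup decays exponentially \cite[Section 4.4]{Paz}.

By translation and extension of $G$ by zero we may take $I=(0,\infty)$. The energy estimate bounds in $W$ the solution $y$ of $y'+(L+c)y=G$, $y(0)=z(0)$. Since $(\partial_t+L)(z-y)=cy$, Duhamel's formula and Young's inequality bound $z-y$ in $L^2(0,\infty;H)$. The energy estimate for $z'+(L+c)z=G+cz$ now bounds $z$ in $W$.

(ii) Split $(0,\infty)$ into finitely many intervals $I$ with $C_0(\|w_1\|_{L^4(I;L^4)}+\|w_2\|_{L^4(I;L^4)})\le\frac12$. By (i) and \eqref{B}, the equation is uniquely solvable on each of them in turn by a contraction in $L^4(I;L^4)$, and the solution lies in $W$.
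\end{proof}

\subsection{The design-to-state operator near a stable design}

\begin{proposition}\label{prop:ift}
Let $\varphi^0\in\Pst$. There are a ball $O\subset L^2(\Omega)$ around $a^0=\alpha(\varphi^0)$ and smooth maps $v:O\to g_s+V$ and $z:O\to W$ with the following properties.
\begin{enumerate}
\item $v(a)$ is a linearly stable steady state for the coefficient $a$, and $v(a)+k+z(a)$ solves \eqref{weak}.
\item If $L_a$ is the linearization at $v(a)$, then $v(a)$, $z(a)$ and $L_a^{-1}:V^*\to V$ are bounded on $O$, together with their first and second derivatives.
\item If the data converge exponentially, there are $\sigma,C>0$ with $\|e^{\sigma t}z(a)\|_W\le C$ on $O$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that $z^0=u_{\varphi^0}-v_{\varphi^0}-k$ belongs to $W$. Fix $s$ and let $X(t)=\|z^0\|_{L^4(s,t;L^4)}$. Equation \eqref{z} and Lemma~\ref{lem:lin}(i) give $X(t)\le\rho(s)+2C_0X(t)^2$, where
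\[
\rho(s)=C_0\big(\|z^0(s)\|+\|h-k'-Lk\|_{L^2(s,\infty;V^*)}+2\|k\|^2_{L^4(s,\infty;L^4)}\big).
\]
Since $\varphi^0$ is stable, $\rho(s)\to0$. Choose $s$ with $8C_0\rho(s)<1$. As $X$ is continuous and $X(s)=0$, we get $X(t)\le2\rho(s)$ for all $t>s$. Thus the nonlinear term in \eqref{z} lies in $L^2(0,\infty;V^*)$, and $z^0\in W$.

Since $L$ is invertible, the implicit function theorem gives a smooth branch $v(a)$ of steady states through $v_{\varphi^0}$. Consider the smooth map
\[
(a,z)\mapsto\big(z'+k'+L_a(z+k)+B(z+k,z+k)-h,\ \ z(0)+k(0)+v(a)-u_0\big)
\]
with values in $L^2(0,\infty;V^*)\times H$. It vanishes at $(a^0,z^0)$, where its derivative in $z\in W$ is an isomorphism by Lemma~\ref{lem:lin}(ii). The implicit function theorem gives $z(a)$, and (ii) holds once $O$ is small.

For small $O$, the map $z\mapsto(z'+L_az,z(0))$ is still an isomorphism. An eigenpair $L_ay=\zeta y$ with $\operatorname{Re}\zeta\le0$ would give the solution $e^{-\zeta t}y\notin W$ of the homogeneous equation. This is impossible, because solutions are unique on finite intervals. Hence (i) holds.

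For (iii), put $w(a)=z(a)+k$. The function $y=e^{\sigma t}z(a)$ solves
\[
y'+L_ay+B(w(a),y)-\sigma y=e^{\sigma t}\big(h-k'-L_ak-B(w(a),k)\big).
\]
For $\sigma\le\sigma_0$ the right-hand side is bounded in $L^2(0,\infty;V^*)$, uniformly in $a$. The left-hand side, paired with $y(0)$, defines an isomorphism for $(a,\sigma)=(a^0,0)$ by Lemma~\ref{lem:lin}(ii). It therefore has a uniformly bounded inverse for nearby $(a,\sigma)$. By uniqueness on finite intervals, $y$ is the solution given by this inverse.
\end{proof}

\begin{lemma}\label{lem:coercive}
If $\varphi\in\Pad$ has a steady state $v$ whose linearization is coercive on $V$, then $\varphi$ is stable and $v$ is its only steady state.
\end{lemma}

\begin{proof}
Let $\langle Lz,z\rangle\ge\nu\|z\|_V^2$ with $\nu>0$. Then $v$ is linearly stable. If $v+y$ is another steady state, then $Ly+B(y,y)=0$, and testing with $y$ gives $y=0$.

Now test \eqref{z} with $z$. We have $\langle B(w,w),z\rangle=\langle B(z,k)+B(k,k),z\rangle$ and $\|k(t)\|_{H^1}\to0$. So for large $t$,
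\[
\frac{\mathrm d}{\mathrm dt}\|z\|^2+\nu\|z\|_V^2\le C\|h-k'-Lk-B(k,k)\|_{V^*}^2 .
\]
The right-hand side is integrable, and Gronwall's lemma gives $\|z(t)\|\to0$.
\end{proof}

\section{The optimization problems}\label{sec:opt}

\subsection{The transient cost and existence of optimal designs}

Put $q=\frac12|u_d|^2\chi_\omega\in L^1(\Omega)$.

\begin{proposition}\label{prop:R}
Every $\varphi^0\in\Pst$ is the center of a ball $U\subset L^6(\Omega)$, independent of $u_d$, with $U\cap\Pad\subset\Pst$. There are functions $F$ and $R_T$, $0<T\le\infty$, on $U$ with the following properties.
\begin{enumerate}
\item For $\varphi\in U\cap\Pad$ and $T<\infty$,
\begin{equation}\label{split}
J_T(\varphi)=J_s(\varphi)+\frac{R_T(\varphi)}T,\qquad
J_s(\varphi)=\frac\kappa2\|\nabla\varphi\|^2+\int_\Omega q\varphi\du x+F(\varphi).
\end{equation}
\item $F$ and $R_T$ are bounded and Lipschitz on $U$, uniformly in $T$. As $T\to\infty$, $R_T\to R_\infty$ uniformly on compact subsets of $U$. Thus $R_\infty$ extends $R$, and we denote it by $R$.
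\item If $\alpha,\beta\in C^2$, then $F$ and $R_T$ are bounded in $C^2(U)$, uniformly in $T$, and $F\in C^2(U)$ depends continuously on $u_d\in L^2(\Omega)$.
\item If the data converge exponentially, then $|R_T-R|\le Ce^{-\sigma T}$ on $U\cap\Pad$.
\end{enumerate}
\end{proposition}

\begin{proof}
The maps $\varphi\mapsto\alpha(\varphi),\beta(\varphi)$ are Lipschitz from $L^6$ to $L^2$. If $\alpha,\beta\in C^2$, H\"older's inequality and dominated convergence show that they are $C^2$ with bounded derivatives. Choose $U$ with $\alpha(U)\subset O$. For $a=\alpha(\varphi)$ write $v=v(a)$ and $w=z(a)+k$, and put
\[
\bar w_T=\int_0^Tw\du t,\qquad\Theta_T=\int_0^T|w|^2\du t,\qquad m(\varphi)=\frac{1+\varphi}2\chi_\omega+\beta(\varphi).
\]
Expanding the squares gives \eqref{split} with
\begin{align}
F(\varphi)&=\int_\Omega m(\varphi)|v|^2-(1+\varphi)\chi_\omega\,v\cdot u_d+q+\kappa_0(1-\varphi^2)\du x,\notag\\
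R_T(\varphi)&=\int_\Omega\big(2m(\varphi)v-(1+\varphi)\chi_\omega u_d\big)\cdot\bar w_T+m(\varphi)\Theta_T\du x.\label{RT}
\end{align}
These are continuous polynomials in
\[
(\varphi,\beta(\varphi),u_d,v,\bar w_T,\Theta_T)\in L^6\times L^2\times L^2\times H^1\times H^1\times L^2 .
\]
The function $w$ need not be integrable in time, but integrating \eqref{z} gives
\begin{equation}\label{wbar}
\bar w_T=\bar k_T+L_a^{-1}\Big(w(0)-w(T)+\bar h_T-L_a\bar k_T-\int_0^TB(w,w)\du t\Big).
\end{equation}
The quantities $w(T)\in L^2$, $\int_0^TB(w,w)\du t\in V^*$ and $\Theta_T\in L^2$ are polynomials of degree at most two in $z\in W$, with coefficients bounded independently of $T$. Each converges as $T\to\infty$, and the limits define $R_\infty$.

The uniform bounds in (ii) and (iii) now follow from Proposition~\ref{prop:ift}(ii). Pointwise convergence of uniformly Lipschitz functions is uniform on compact sets. For (iv), use Proposition~\ref{prop:ift}(iii) and $|R-R_T|\le C\int_T^\infty(\|w\|+\|w\|^2)\du t$.
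\end{proof}

\begin{lemma}\label{lem:exist}
Each $J_T$ attains its minimum on $\Pad$. Under Assumption~\ref{ass:stab}, $J_s$ attains its minimum $J_s^*$ on $\Pst$, the set $\cM$ of its minimizers lies in $\cK$, and
\begin{equation}\label{oneoverT}
|\min J_T-J_s^*|\le C/T\qquad\text{for }T\ge T_0 .
\end{equation}
Every minimizing sequence for $J_s$ in $\cK$ has a subsequence converging in $H^1$ to an element of $\cM$.
\end{lemma}

\begin{proof}
The difference $y=u_{\varphi_1}-u_{\varphi_2}$ satisfies
\[
\frac{\mathrm d}{\mathrm dt}\|y\|^2\le C\|u_{\varphi_2}\|_{H^1}^2\big(\|y\|^2+\|\varphi_1-\varphi_2\|^2\big).
\]
By Gronwall's lemma and dominated convergence, $J_T$ is lower semicontinuous. Its sublevel sets are therefore compact, and it has a minimizer.

By \eqref{split}, $J_s$ is the sum of $\frac\kappa2\|\nabla\varphi\|^2$ and a continuous function. So it has a minimum $j$ on $\cK$. Covering $\cK$ by finitely many balls $U$, we obtain $|J_T-J_s|\le C/T$ on $\cK$. Hence $|\min J_T-j|\le C/T$ for $T\ge T_0$.

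For $\psi\in\Pst$ we have $J_s(\psi)=\lim J_T(\psi)\ge j$, so $j=J_s^*$. If equality holds, then $J_T(\psi)-\min J_T\to0$, and so $\psi\in\cK$. Finally, along a convergent minimizing sequence the norms $\|\nabla\varphi_n\|$ converge to that of the limit, which gives convergence in $H^1$.
\end{proof}

\subsection{Sufficient conditions for stability}

Condition (b) below imposes smallness through the objective, an idea used for the stationary problem in \cite{GH}.

\begin{proposition}\label{prop:suff}
Each of the following conditions implies Assumption~\ref{ass:stab}.
\begin{enumerate}[label=(\alph*)]
\item There is $\nu>0$ such that $\mu\|z\|_V^2+\langle B(z,g_s),z\rangle\ge\nu\|z\|_V^2$ on $V$, and
\[
c_Lc_P\|f_s-N_{\alpha(\varphi)}(g_s)\|_{V^*}<\nu^2\qquad\text{for all }\varphi\in\Pad.
\]
In this case $\Pst=\Pad$.
\item We have $g=g_s=0$, $\omega=\Omega$, $f_s\in L^2(\Omega)$ and
\[
\theta_0:=\frac{\|f_s\|\,(\|u_d\|+\bar J^{1/2})}{\mu\sqrt{m_0}}<\frac{\mu^2}{c_L^2c_P^2},
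\]
where $m_0=\min_{|s|\le1}\big(\frac{1+s}2+\beta(s)\big)>0$ and $\bar J=\limsup_{T\to\infty}\min J_T$.
\end{enumerate}
In both cases $J_s^*$ is the minimum of $\ell(\varphi,v)+\gamma\GL(\varphi)$ over all designs and all their steady states.
\end{proposition}

For $g_s=0$, condition (a) holds if $c_Lc_P\|f_s\|_{V^*}<\mu^2$. This follows from the condition of \cite{HKS}, since $\|f_s\|_{V^*}\le c_P\|f_s\|$. In (b), the energy estimate for $\varphi\equiv-1$ gives $\bar J\le\beta(-1)\|f_s\|^2/\alpha(-1)^2$. So (b) holds for an arbitrarily large force if the target is slow enough and $\alpha(-1)$ is large enough.

\begin{proof}
(a) For $y\in V$ and $a=\alpha(\varphi)$ we have $\langle N_a(g_s+y)-N_a(g_s),y\rangle\ge\nu\|y\|_V^2$. The Galerkin method \cite[Chapter II]{Tem} gives a steady state $g_s+y$ with
\[
\|y\|_V\le\nu^{-1}\|f_s-N_a(g_s)\|_{V^*}<\nu/(c_Lc_P).
\]
Its linearization is coercive with constant $\nu-c_Lc_P\|y\|_V$, so Lemma~\ref{lem:coercive} applies to every design. By Proposition~\ref{prop:R}, $\min J_T\le J_T(1)\le C$ for $T\ge1$. Take $\delta=T_0=1$ and $\cK=\{\gamma\GL\le C+1\}$.

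(b) Choose $\tau\in(0,\mu)$ with $\theta:=\mu(\mu-\tau)/(c_Lc_P)^2>\theta_0$. Let $\mathcal E=\{\gamma\GL\le\bar J+1\}$, and let $\cK_0$ be the set of designs in $\mathcal E$ that have a steady state with $\|v\|_V^2\le\theta$. This set is compact, and it lies in $\Pst$ by Lemma~\ref{lem:coercive}. As $\Pst$ is open in $\Pad$, the set $\cK_0$ has a compact neighborhood $\cK\subset\Pst$ relative to $\mathcal E$. It suffices to show that $\varphi\in\cK_0$ whenever
\[
T_n\to\infty,\qquad J_{T_n}(\varphi_n)-\min J_{T_n}\to0,\qquad\varphi_n\to\varphi .
\]

Write $u_n=u_{\varphi_n}$, and let $[\,\cdot\,]_n$ denote the mean over $(0,T_n)$. The triangle inequality gives $(m_0[\|u_n\|^2]_n)^{1/2}\le\|u_d\|+J_{T_n}(\varphi_n)^{1/2}$. The energy equality then yields $\limsup[\|u_n\|_V^2]_n\le\theta_0$.

Let $v_n$ be a steady state for $\varphi_n$. These are bounded in $V$, and a subsequence converges in $H$ to a steady state $v$ for $\varphi$. By \eqref{B} and Young's inequality, $y_n=\|u_n-v_n\|^2$ satisfies
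\[
y_n'\le\frac{c_L^2}{\mu}\big(\|u_n\|_V^2-\theta\big)y_n+\frac1\tau\|h\|_{V^*}^2 .
\]
Fix $\rho>0$, divide by $y_n+\rho$ and take means. Since $\log(y_n(T_n)+\rho)\ge\log\rho$ and $y_n(0)$ is bounded,
\[
\liminf\Big[\frac{y_n}{y_n+\rho}\big(\|u_n\|_V^2-\theta\big)\Big]_n\ge0,
\quad\text{so}\quad
\liminf\Big[\frac{\rho}{y_n+\rho}\big(\theta-\|u_n\|_V^2\big)\Big]_n\ge\theta-\theta_0 .
\]
Thus for large $n$ there is a time at which $\|u_n\|_V^2\le\theta$ and $y_n\le2\theta\rho/(\theta-\theta_0)$. The ball $\{\|\cdot\|_V^2\le\theta\}$ is closed in $H$. Letting $n\to\infty$ and then $\rho\to0$ shows that it contains $v$, so $\varphi\in\cK_0$.

The last assertion is clear in case (a). In case (b), a pair $(\varphi,v)$ with cost at most $J_s^*=\bar J$ satisfies $\mu\|v\|_V^2\le\|f_s\|\,\|v\|\le\mu\theta_0$. By Lemma~\ref{lem:coercive}, $\varphi$ is stable and $v=v_\varphi$.
\end{proof}

\subsection{First- and second-order optimality conditions}

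For the rest of this section let $\alpha,\beta\in C^2$. Suppose that Assumption~\ref{ass:stab} holds. Fix $\varphi^s\in\cM$ and the ball $U$ around it, and put
\[
r=q+F'(\varphi^s)\in L^1(\Omega),\qquad\cT=\{t(\varphi-\varphi^s):t\ge0,\ \varphi\in\Pad\}.
\]

\begin{lemma}\label{lem:mult}
There is $\lambda\in L^1(\Omega)$ with $|\lambda|\le|r|$ such that
\begin{equation}\label{lambda}
\int_\Omega\kappa\nabla\varphi^s\cdot\nabla\psi+r\psi\du x=\int_\Omega\lambda\psi\du x\qquad\text{for all }\psi\in H^1\cap L^\infty .
\end{equation}
Moreover, $\lambda\eta\ge0$ a.e.\ for every $\eta\in\cT$.
\end{lemma}

\begin{proof}
Call the left-hand side $I(\psi)$. Minimality gives $I\ge0$ on $\cT$. For $0\le\psi\in H^1\cap L^\infty$ and $\tau>0$, insert
\[
\psi\min\{1,(1-\varphi^s)/\tau\}\in\cT\qquad\text{and}\qquad-\psi\min\{1,(1+\varphi^s)/\tau\}\in\cT .
\]
In both cases the term in which the gradient falls on the cutoff is nonpositive and can be dropped. Let $\tau\to0$, and use that $\nabla\varphi^s=0$ a.e.\ on $\{|\varphi^s|=1\}$. This gives
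\[
\int_{\{\varphi^s=1\}}r\psi\du x\le I(\psi)\le\int_{\{\varphi^s=-1\}}r\psi\du x .
\]
Hence $|I(\psi)|\le\int_\Omega|r\psi|\du x$ for $\psi$ of any sign, and the Hahn--Banach theorem in $L^1(|r|\du x)$ gives $\lambda$. The same two inequalities show that $\lambda\ge0$ where $\varphi^s<1$ and $\lambda\le0$ where $\varphi^s>-1$.
\end{proof}

With the closure taken in $H^1$, define
\[
Q(\eta)=\kappa\|\nabla\eta\|^2+F''(\varphi^s)[\eta,\eta],\qquad
\cS=\{\eta\in H^1:\lambda\eta=0\text{ a.e.}\},\qquad\cC=\overline{\cT}\cap\cS .
\]
We record three facts. First, for $\varphi^s+\zeta\in\Pad$, Taylor's formula gives
\begin{equation}\label{taylor}
J_s(\varphi^s+\zeta)=J_s^*+\int_\Omega|\lambda\zeta|\du x+\tfrac12Q(\zeta)+o(\|\zeta\|_{H^1}^2).
\end{equation}
Second, the embedding $H^1\subset L^6$ is compact. So if $\eta_n\rightharpoonup\eta$ in $H^1$, then
\begin{equation}\label{leg}
Q(\eta_n)=Q(\eta)+\kappa\|\eta_n-\eta\|_{H^1}^2+o(1).
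\end{equation}
In particular,
\begin{equation}\label{leg2}
\|\eta_n\|_{H^1}=1\ \text{ and }\ \limsup Q(\eta_n)\le0\quad\Longrightarrow\quad\eta\ne0\ \text{ and }\ Q(\eta)\le0 .
\end{equation}
Third, $\cT\cap\cS$ is dense in $\cC$. Indeed, let $\zeta_n\in\cT$ converge to $\eta\in\cC$. The function $\min\{\zeta_n^+,\eta^+\}-\min\{\zeta_n^-,\eta^-\}$ lies between $0$ and $\zeta_n$ and vanishes where $\eta$ does, so it belongs to $\cT\cap\cS$. It converges to $\eta$ because the lattice operations are continuous on $H^1$.

For $p\in(H^1)^*$ set
\[
\Lambda(p)=\inf_{\eta\in\cC}\big(\tfrac12Q(\eta)+\langle p,\eta\rangle\big)\le0 .
\]

\begin{lemma}\label{lem:pert}
Suppose that $Q>0$ on $\cC\setminus\{0\}$. Let $0<t_n\to0$, and let $P_n$ be bounded in $C^2(U)$ and converge pointwise to $P\in C^2(U)$. Put $p=P'(\varphi^s)$. Let $\varphi_n$ minimize $J_s+t_nP_n$ on $U\cap\Pad$, and assume $\varphi_n\to\varphi^s$ in $H^1$. Then
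\[
J_s(\varphi_n)+t_nP_n(\varphi_n)=J_s^*+t_nP_n(\varphi^s)+t_n^2\Lambda(p)+o(t_n^2).
\]
Moreover, $\eta_n=(\varphi_n-\varphi^s)/t_n$ is relatively compact in $H^1$, and its cluster points attain $\Lambda(p)$.
\end{lemma}

\begin{proof}
Put $\zeta_n=\varphi_n-\varphi^s$ and $s_n=\|\zeta_n\|_{H^1}$. Comparison with $\varphi^s$ and \eqref{taylor} give
\begin{equation}\label{comp}
\int_\Omega|\lambda\zeta_n|\du x+\tfrac12Q(\zeta_n)+o(s_n^2)\le Ct_ns_n .
\end{equation}
Suppose that $s_n/t_n\to\infty$ along a subsequence. We may assume $\zeta_n/s_n\rightharpoonup\eta$ in $H^1$ and a.e. Dividing \eqref{comp} by $s_n$ and using Fatou's lemma gives $\lambda\eta=0$. The convex cone $\overline\cT$ is weakly closed, so $\eta\in\cC$. Dividing by $s_n^2$ and using \eqref{leg2} gives $\eta\ne0$ and $Q(\eta)\le0$, a contradiction.

Thus $\eta_n$ is bounded. Take any subsequence with $\eta_n\rightharpoonup\eta$. By \eqref{comp}, $\int_\Omega|\lambda\eta_n|\du x=O(t_n)$, so again $\eta\in\cC$. The $C^2$ bound and pointwise convergence imply $P_n'(\varphi^s)\xi\to\langle p,\xi\rangle$ for each $\xi$, as one sees from difference quotients. Since $\eta_n\to\eta$ in $L^6$, also $P_n'(\varphi^s)\eta_n\to\langle p,\eta\rangle$. Let
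\[
\Delta_n=t_n^{-2}\big(J_s(\varphi_n)+t_nP_n(\varphi_n)-J_s^*-t_nP_n(\varphi^s)\big).
\]
By \eqref{taylor} and \eqref{leg},
\[
\Delta_n\ge\tfrac12Q(\eta)+\langle p,\eta\rangle+\tfrac\kappa2\|\eta_n-\eta\|_{H^1}^2+o(1).
\]
For $\xi\in\cT\cap\cS$, comparison with $\varphi^s+t_n\xi$ gives $\limsup\Delta_n\le\frac12Q(\xi)+\langle p,\xi\rangle$. By density, $\limsup\Delta_n\le\Lambda(p)$. The two bounds show that $\eta$ attains $\Lambda(p)$, that $\eta_n\to\eta$ in $H^1$, and that $\Delta_n\to\Lambda(p)$.
\end{proof}

\subsection{Nondegenerate targets}

\begin{definition}
The target $u_d$ is \emph{nondegenerate} if $\cM$ consists of one design $\varphi^s$ and $Q>0$ on $\cS\setminus\{0\}$.
\end{definition}

A Borel set in a separable Banach space is \emph{Haar null} if some Borel probability measure vanishes on all its translates. Countable unions of Haar null sets are Haar null, and such sets have empty interior \cite{Chr,HSY}. In particular, a Borel set is Haar null if it meets every line of one fixed direction in a set of length zero.

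\begin{proposition}\label{prop:gen}
Let $\omega=\Omega$. The set $\mathcal D\subset L^2(\Omega)$ of targets for which Assumption~\ref{ass:stab} holds is open. The nondegenerate targets form an open dense subset of $\mathcal D$, whose complement in $\mathcal D$ is Haar null.
\end{proposition}

Under condition (a) of Proposition~\ref{prop:suff}, and so in the setting of \cite{HKS}, we have $\mathcal D=L^2(\Omega)$.

\begin{proof}
We may assume $\mathcal D\ne\emptyset$. Write $d$ for the target, and put $j(d)=\inf_{\Pst}J_s(\cdot\,;d)$. The states and the set $\Pst$ do not depend on $d$. For $J=J_T$ and $J=J_s$, the triangle inequality gives
\[
|J(\varphi;d)^{1/2}-J(\varphi;d')^{1/2}|\le\|d-d'\| .
\]
So $j$ is continuous. By \eqref{oneoverT}, Assumption~\ref{ass:stab} passes from $d$ to nearby $d'$, with the same $\cK$ and with $\delta/2$. Thus $\mathcal D$ is open. If $d_n\to d\in\mathcal D$, minimizers for $d_n$ form a minimizing sequence for $d$. By Lemma~\ref{lem:exist}, they approach $\cM(d)$ in $H^1$.

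\paragraph*{Openness.}
Suppose that $d$ is nondegenerate and that $d_n\to d$ are degenerate. Choose $\varphi_n\in\cM(d_n)$, with associated $r_n,\lambda_n,Q_n,\cS_n$. Then $\varphi_n\to\varphi^s$ in $H^1$, $r_n\to r$ in $L^1$, and $Q_n\to Q$ uniformly on bounded sets. Since $|\lambda_n|\le|r_n|$, the Dunford--Pettis theorem and \eqref{lambda} give $\lambda_n\rightharpoonup\lambda$ in $L^1$.

For each $n$ there is a unit vector $\eta_n\in H^1$ of one of two kinds. Either $\eta_n\in\cS_n$ and $Q_n(\eta_n)\le0$, or $\varphi_n+s_n\eta_n$ is a second minimizer for some $s_n>0$. In the second case $s_n\to0$, and Taylor's formula at $\varphi_n$ with Proposition~\ref{prop:R}(iii) gives
\[
0=s_n\int_\Omega|\lambda_n\eta_n|\du x+\tfrac12s_n^2\big(Q(\eta_n)+o(1)\big).
\]
In both cases $\int_\Omega|\lambda_n\eta_n|\du x\to0$ and $\limsup Q(\eta_n)\le0$.

Pass to a subsequence with $\eta_n\rightharpoonup\eta$ in $H^1$ and a.e. By \eqref{leg2}, $\eta\ne0$ and $Q(\eta)\le0$. Put $\vartheta_n=\min\{|\eta_n|,1\}$ and $\vartheta=\min\{|\eta|,1\}$. Weak lower semicontinuity gives
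\[
\int_\Omega|\lambda|\vartheta\du x\le\liminf\int_\Omega|\lambda_n|\vartheta\du x\le\liminf\int_\Omega|\lambda_n\eta_n|+|r_n||\vartheta_n-\vartheta|\du x=0 .
\]
So $\eta\in\cS$, which contradicts the nondegeneracy of $d$.

\paragraph*{The exceptional set.}
The function $j(d)-\|d\|^2$ is concave, being an infimum of concave functions. A concave function of one variable has a second-order Taylor expansion almost everywhere. Fix a countable set $E\subset L^\infty(\Omega)\setminus\{0\}$ of vector fields that is dense in $L^4$. For $\se\in E$, let $Z_\se$ be the set of $d$ for which $t\mapsto j(d+t\se)$ has no second-order Taylor expansion at $t=0$. It is Borel because $j$ is continuous, and so it is Haar null.

Let $Z_0$ be the set of $d$ such that $\eta d\in W^{1,3/2}(\Omega)$ for some scalar $\eta\in H^1\setminus\{0\}$. The conditions $\|\eta\|=1$ and $\|\eta\|_{H^1}+\|\eta d\|_{W^{1,3/2}}\le n$ define a closed set of targets, by weak compactness. Hence $Z_0$ is Borel.

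Let $\se_0(x)=(\mathsf w(x_1),0)$, where $\mathsf w$ is continuous and nowhere differentiable. Suppose that $d+s\se_0$ and $d+t\se_0$, with $s\ne t$, belong to $Z_0$, with functions $\eta_s$ and $\eta_t$. Products of $H^1$ and $W^{1,3/2}$ functions lie in $W^{1,1}$. So both $\eta_s\eta_t$ and $\eta_s\eta_t\se_0$ lie in $W^{1,1}$, and they are absolutely continuous on almost every horizontal line. As $\mathsf w$ is absolutely continuous on no interval, $\eta_s\eta_t=0$ a.e. The sets $\{\eta_t\ne0\}$ are thus essentially disjoint and have positive measure. Therefore each line of direction $\se_0$ meets $Z_0$ in a countable set, and $Z_0$ is Haar null.

It remains to show that every $d\in\mathcal D$ outside $Z_0\cup\bigcup_{\se\in E}Z_\se$ is nondegenerate. We use the identity
\begin{equation}\label{tilt}
J_s(\varphi;d+t\se)=J_s(\varphi;d)+tP_\se(\varphi)+t^2\int_\Omega\frac{1+\varphi}2|\se|^2\du x,
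\end{equation}
where $P_\se(\varphi)=\int_\Omega(1+\varphi)(d-v_\varphi)\cdot\se\du x$.

\paragraph*{Uniqueness.}
For $\varphi\in\cM$, the function \eqref{tilt} touches $t\mapsto j(d+t\se)$ from above at $t=0$. So $P_\se(\varphi)$ is the derivative of the latter function at $0$. For $\varphi_1,\varphi_2\in\cM$ we get $P_\se(\varphi_1)=P_\se(\varphi_2)$ for all $\se\in E$, that is,
\[
(\varphi_1-\varphi_2)d=(1+\varphi_1)v_{\varphi_1}-(1+\varphi_2)v_{\varphi_2}\in W^{1,3/2}.
\]
Since $d\notin Z_0$, we conclude that $\varphi_1=\varphi_2=:\varphi^s$.

\paragraph*{Positivity on $\cC$.}
Let $\dot v_\eta\in V$ be the derivative of $\varphi\mapsto v(\alpha(\varphi))$ at $\varphi^s$ in the direction $\eta$. Define the bounded operator
\[
D:H^1\to L^{4/3},\qquad D\eta=\eta(d-v_{\varphi^s})-(1+\varphi^s)\dot v_\eta .
\]
Then $P_\se'(\varphi^s)=D^*\se$. If $D\eta=0$, then $\eta d\in W^{1,3/2}$. So $D$ is injective.

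For $\eta\in\cT\cap\cS$, expand both sides of $j(d\pm t\se)\le J_s(\varphi^s+t\eta;d\pm t\se)$ to second order as $t\downarrow0$, using \eqref{taylor} and \eqref{tilt}. The terms of order zero and one agree, and we obtain
\[
\tfrac12Q(\eta)\pm\langle D^*\se,\eta\rangle\ge-C_\se
\]
with $C_\se$ independent of $\eta$. By density this holds on $\cC$. If $\eta\in\cC$ and $Q(\eta)\le0$, scaling $\eta$ gives $\langle D^*\se,\eta\rangle=0$ for all $\se\in E$. Hence $\eta=0$.

\paragraph*{The cone $\cC$ equals $\cS$.}
We may now apply Lemma~\ref{lem:pert} to \eqref{tilt}, with $\se$ and with $-\se$. The second-order coefficients of $t\mapsto j(d+t\se)$ from the two sides agree, so $\Lambda(D^*\se)=\Lambda(-D^*\se)$. The functionals $D^*\se$, $\se\in E$, are dense in $(H^1)^*$ because $D$ is injective. By \eqref{leg2}, $Q$ is coercive on $\cC$, so $\Lambda$ is continuous. Thus $\Lambda$ is even.

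We have $\Lambda(p)=0$ if and only if $p\ge0$ on $\cC$. Hence every functional that is nonnegative on $\cC$ vanishes on $\cC$. By the separation theorem, $\cC$ is a subspace. Let $\eta\in\cS$ be bounded and nonnegative. Both $(1-\varphi^s)\eta$ and $-(1+\varphi^s)\eta$ lie in $\cT\cap\cS$, so their difference $2\eta$ lies in $\cC$. By truncation, such functions span a dense subspace of $\cS$. Therefore $\cC=\cS$, and $d$ is nondegenerate.
\end{proof}

\section{Long time behavior of minima and minimizers}\label{sec:long}

For each $T$, let $\varphi^T$ be an arbitrary global minimizer of $J_T$ on $\Pad$. The first theorem needs only Lipschitz $\alpha,\beta$ and holds for every $\omega$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data}, \ref{ass:ab} and~\ref{ass:stab} hold. Then $R$ attains its minimum $R^*$ on $\cM$. Put $\cM_R=\{\varphi\in\cM:R(\varphi)=R^*\}$. As $T\to\infty$, the following hold.
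\begin{enumerate}
\item The optimal values satisfy
\[
\min J_T=J_s^*+\frac{R^*}{T}+o\Big(\frac1T\Big).
\]
\item $\operatorname{dist}_{H^1}(\varphi^T,\cM_R)\to0$ and $J_s(\varphi^T)-J_s^*=o(1/T)$.
\item If the data converge exponentially, then for some $\sigma>0$,
\[
\min J_T=\min_{\cK}\Big(J_s+\frac RT\Big)+O(e^{-\sigma T}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Cover $\cK$ by finitely many balls from Proposition~\ref{prop:R}. Then $R$ is continuous and bounded on $\cK$, and $R_T\to R$ uniformly on $\cK$. For exponentially converging data the error is $O(e^{-\sigma T})$. Since $\varphi^T\in\cK$ for $T\ge T_0$, this proves (iii).

Let $T_n\to\infty$ and $\varphi_n=\varphi^{T_n}$. By \eqref{split} and \eqref{oneoverT}, $J_s(\varphi_n)\to J_s^*$. By Lemma~\ref{lem:exist}, a subsequence converges in $H^1$ to some $\varphi^\infty\in\cM$. For any $\psi\in\cM$, the inequality $J_{T_n}(\varphi_n)\le J_{T_n}(\psi)$ gives
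\[
0\le T_n\big(J_s(\varphi_n)-J_s^*\big)\le R_{T_n}(\psi)-R_{T_n}(\varphi_n)\longrightarrow R(\psi)-R(\varphi^\infty).
\]
So $\varphi^\infty$ minimizes $R$ on $\cM$. The choice $\psi=\varphi^\infty$ gives $T_n(J_s(\varphi_n)-J_s^*)\to0$. Consequently
\[
T_n\big(\min J_{T_n}-J_s^*\big)=T_n\big(J_s(\varphi_n)-J_s^*\big)+R_{T_n}(\varphi_n)\longrightarrow R^* .
\]
Every sequence $T_n\to\infty$ has such a subsequence, which proves (i) and (ii).
\end{proof}

We turn to the rate for the designs.

\begin{theorem}\label{thm:designs}
In addition to the hypotheses of Theorem~\ref{thm:main}, let $\alpha,\beta\in C^2$ and let $u_d$ be nondegenerate, with $\cM=\{\varphi^s\}$. Then $\frac12Q(\eta)+R'(\varphi^s)\eta$ has a unique minimizer $\varphi^1$ on $\cC$, with value $\Lambda^*\le0$, and
\[
\Big\|\varphi^T-\varphi^s-\frac{\varphi^1}{T}\Big\|_{H^1}=o\Big(\frac1T\Big),\qquad
\min J_T=J_T(\varphi^s)+\frac{\Lambda^*}{T^2}+o\Big(\frac1{T^2}\Big).
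\]
If the data converge exponentially, then also
\[
\min J_T=J_s^*+\frac{R(\varphi^s)}{T}+\frac{\Lambda^*}{T^2}+o\Big(\frac1{T^2}\Big),\qquad
\|u_{\varphi^T}(t)-v_{\varphi^s}\|\le C\Big(e^{-\sigma t}+\frac1T\Big)
\]
for large $T$ and all $t\ge0$. For $\omega=\Omega$, these conclusions hold for an open dense set of targets in $\mathcal D$ with Haar null complement in $\mathcal D$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $\varphi^T\to\varphi^s$ in $H^1$. For any $T_n\to\infty$, Proposition~\ref{prop:R} allows us to apply Lemma~\ref{lem:pert} with $t_n=1/T_n$, $P_n=R_{T_n}$ and $P=R$. The form $Q$ is strictly convex on the subspace $\cS\supset\cC$. So the minimizer $\varphi^1$ is unique, and $T(\varphi^T-\varphi^s)\to\varphi^1$ in $H^1$. The lemma also gives the first expansion of $\min J_T$.

For exponentially converging data, $J_T(\varphi^s)=J_s^*+R(\varphi^s)/T+O(e^{-\sigma T})$ by Proposition~\ref{prop:R}(iv). Proposition~\ref{prop:ift} gives $\|u_{\varphi^T}(t)-v_{\varphi^T}\|\le Ce^{-\sigma t}$ and $\|v_{\varphi^T}-v_{\varphi^s}\|\le C\|\varphi^T-\varphi^s\|\le C/T$. The last assertion follows from Proposition~\ref{prop:gen}.
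\end{proof}

\begin{remark}
The two optimal values generally differ at order $1/T$. For a nondegenerate target, however, using the stationary design in the time-dependent problem costs only $O(T^{-2})$ more than the optimum.
\end{remark}

Identity \eqref{wbar} does not require uniqueness of the flow, so it can be used in three dimensions. Let $\Omega$ lie in $\mathbb R^2$ or $\mathbb R^3$, and let $g=g_s=0$. Call $(\varphi,u)$ an \emph{admissible pair} if $\varphi\in\Pad$ and $u$ is a Leray--Hopf solution. This means that $u\in L^2_{loc}([0,\infty);V)$ is weakly continuous in $H$, solves \eqref{weak}, and satisfies
\[
\tfrac12\|u(t)\|^2+\int_s^t\mu\|u\|_V^2+\|\alpha(\varphi)^{1/2}u\|^2\du\tau\le\tfrac12\|u(s)\|^2+\int_s^t\langle f,u\rangle\du\tau
\]
for $s=0$ and a.e.\ $s>0$, and all $t\ge s$.

Every design belongs to an admissible pair, by the Galerkin construction in \cite[Chapter III]{Tem}. The compactness argument of that construction also shows that the pairs with $\GL(\varphi)\le c$ form a compact subset of $L^2(\Omega)\times L^2_{loc}([0,\infty);H)$. We now minimize $J_T$ over admissible pairs. Let $c_S$ be such that $\|z\|_{L^4}^2\le c_S\|z\|_V^2$ on $V$.

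\begin{theorem}\label{thm:3d}
In this setting, let Assumptions~\ref{ass:data} and~\ref{ass:ab} hold and let $c_S\|f_s\|_{V^*}<\mu^2$. Then every design has a unique steady state $v_\varphi$, both problems have minimizers, and
\[
|\min J_T-\min J_s|\le C/T\qquad\text{for all }T>0 .
\]
The constant depends on $\varepsilon,\gamma,\alpha,\beta$ only through an upper bound for $\beta/(1+\alpha)$ on $[-1,1]$.

The transient cost $R(\varphi,u)$ exists for every admissible pair. Assertions (i) and (ii) of Theorem~\ref{thm:main} hold, where $R^*$ is the minimum of $R$ over the pairs with $\varphi\in\cM$, and $\cM_R$ is the set of designs of the pairs that attain it.
\end{theorem}

\begin{proof}
Put $\nu=\mu-c_S\|f_s\|_{V^*}/\mu>0$ and $\|z\|_\varphi^2=\nu\|z\|_V^2+\|\alpha(\varphi)^{1/2}z\|^2$. Steady states exist and satisfy $\|v\|_V\le\|f_s\|_{V^*}/\mu$ and $\|v\|_\varphi^2\le\|f_s\|_{V^*}^2/\mu$. Hence $\langle Lz,z\rangle\ge\|z\|_\varphi^2$. This gives uniqueness as in Lemma~\ref{lem:coercive}, and the bound $\|L^{-1}G\|_\varphi\le\nu^{-1/2}\|G\|_{V^*}$.

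Let $w=u-v$. Test \eqref{weak} with the fixed field $v\in V$ and the stationary equation with $w$, and combine the results with the energy inequality. This gives
\[
\tfrac12\|w(t)\|^2+\int_s^t\langle Lw,w\rangle\du\tau\le\tfrac12\|w(s)\|^2+\int_s^t\langle h,w\rangle\du\tau .
\]
By Young's inequality,
\begin{equation}\label{rel}
\|w(t)\|^2+\int_s^t\|w\|_\varphi^2\du\tau\le\|w(s)\|^2+\frac1\nu\int_s^t\|h\|_{V^*}^2\du\tau .
\end{equation}
With $s=0$, this bounds $\sup_t\|w\|^2+\int_0^\infty\|w\|_\varphi^2\du t$ uniformly over all pairs. We can then choose $s\in(T/2,T)$ for which \eqref{rel} holds and $\|w(s)\|^2\le C/T$. It follows that
\begin{equation}\label{tail}
\sup_{t\ge T}\|w(t)\|^2+\int_T^\infty\|w\|_\varphi^2\du t\longrightarrow0\qquad\text{uniformly over all pairs.}
\end{equation}

Formulas \eqref{RT} and \eqref{wbar} remain valid, with $k=0$, and $\|B(w,w)\|_{V^*}\le c_S\|w\|_V^2$. So $\|\bar w_T\|_\varphi$ is bounded independently of $T,\varphi,\alpha,\beta$. If $\beta\le c(1+\alpha)$, then $\int_\Omega m(\varphi)|z|^2\du x\le C(1+c)\|z\|_\varphi^2$. The Cauchy--Schwarz inequality in \eqref{RT} gives $|R_T|\le C(1+c)$ for all pairs, and with it the asserted estimate.

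By \eqref{tail}, $R_T\to R$ uniformly over all pairs. The map $\varphi\mapsto v_\varphi\in H$ is continuous, by compactness and uniqueness. Hence each $R_T$ is continuous on the set of pairs, and so is $R$. Likewise $J_T$ and $J_s$ are continuous apart from the gradient term. Existence of minimizers and the remaining assertions now follow as in Lemma~\ref{lem:exist} and Theorem~\ref{thm:main}, with $\cK$ replaced by the compact set of pairs whose energy $\GL$ is below a large constant.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The rate for the values, and selection}

Let $\Omega\subset\mathbb R^2$, $\omega=\Omega$ and $u_0\ne0$, and let $f,f_s,g,g_s,u_d$ vanish. These data satisfy the hypotheses of \cite{HKS}. Every steady state is zero, so $J_s=\gamma\GL$ and $\cM=\{1,-1\}$. Writing $u_\pm$ for the flows of these two designs, we have
\[
R(1)=\int_0^\infty\|u_+\|^2\du t>0,\qquad R(-1)=\beta(-1)\int_0^\infty\|u_-\|^2\du t>0 .
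\]
So the gap between the optimal values is exactly of order $1/T$. The flows $u_\pm$ do not depend on $\beta$. Hence, for all but one value of $\beta(-1)$, the whole family $\varphi^T$ converges to one stationary minimizer, and the other is not a cluster point.

\subsection{The rate for the designs, and degenerate targets}

Let $\Omega=\omega=(0,1)^2$, and let $f,f_s,u_0,u_d$ vanish. Take $g_s=(1,0)$ and $g(t)=(1-e^{-t})g_s$. Let $\alpha$ be smooth, and let $\mu$ be so large that Proposition~\ref{prop:suff}(a) applies.

Fix an integer $n\ge1$. Put $\phi(c)=b\,(c-\frac12)^{2n}$, with $b>0$ so small that $|\phi'|\le\frac14$ on $[-1,1]$. Define
\[
m(c)=1-\phi(1)+\phi(c)-\tfrac18(1-c^2)>0,\qquad\beta(c)=m(c)-\tfrac{1+c}2 .
\]
Then $\beta(1)=0$ and $\beta'<0$ on $[-1,1)$, so Assumption~\ref{ass:ab} holds. Choose $\gamma,\varepsilon$ so that $\kappa_0=\frac18$ and $\kappa$ is large.

For a constant design $c$ the flow is $u=g$, because constant fields are gradients. With $A_T=\frac1T\int_0^T(1-e^{-t})^2\du t=1-\frac3{2T}+O(e^{-T})$, we get
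\[
J_T(c)=A_Tm(c)+\tfrac18(1-c^2).
\]
Now let $\varphi$ be any design, and let $c$ be its mean. Fields in $V$ have mean zero, so $\int_\Omega u_\varphi\du x=g(t)$. The Cauchy--Schwarz inequality and Taylor's formula give
\[
\int_\Omega m(\varphi)|u_\varphi|^2\du x\ge|g(t)|^2\Big(\int_\Omega\frac{\mathrm dx}{m(\varphi)}\Big)^{-1}\ge|g(t)|^2\big(m(c)-C\|\varphi-c\|^2\big).
\]
For large $\kappa$, the Poincar\'e inequality yields $J_T(\varphi)\ge J_T(c)+\|\nabla\varphi\|^2$. The same holds for $J_s$, with $1$ in place of $A_T$. So all minimizers are constant, and $\cM=\{\frac12\}$. Finally,
\[
J_T(\tfrac12+x)-J_T(\tfrac12)=A_Tb\,x^{2n}-\tfrac18(1-A_T)(x+x^2).
\]
Minimizing in $x$ gives, up to factors bounded above and below by positive constants,
\[
\|\varphi^T-\varphi^s\|_{H^1}\asymp T^{-\frac1{2n-1}},\qquad
J_s^*+\frac{R^*}{T}-\min J_T\asymp T^{-1-\frac1{2n-1}} .
\]

For $n=1$ we have $\lambda=0$ and $J_s(\varphi)-J_s^*\ge b(c-\frac12)^2+\|\nabla\varphi\|^2$. The target is thus nondegenerate, and the rate $1/T$ in Theorem~\ref{thm:designs} is attained. Large $n$ show that no fixed algebraic rate for the designs holds without nondegeneracy, even if the stationary minimizer is unique. They also show that the remainder in Theorem~\ref{thm:main}(i) cannot be replaced by $O(T^{-1-\theta})$ for any fixed $\theta>0$.

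\section{Conclusion}

For long horizons, the time-dependent problem behaves like the minimization of $J_s+R/T$. This determines the gap between the optimal values to leading order and restricts the possible limiting designs. For nondegenerate targets it also determines the first correction to the design.

Some questions remain open. We make no claim when nearly optimal designs produce flows that do not settle on a linearly stable steady state, as in vortex shedding. For partial observation, nondegeneracy is a hypothesis of Theorem~\ref{thm:designs}, and we have not shown that it is generic. In three dimensions we have not obtained a rate for the designs.

\end{document}
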